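# Semi-discrete Entropic Optimal Transport: An Exact Criterion for Convergence Bounds, and Critical Exponents for Power Costs

Claude

*Autonomous unpublished manuscript*

### Abstract

Delalande proved that the potentials of semi-discrete entropic optimal transport satisfy $\|\dot\psi^\varepsilon\|\lesssim\varepsilon^{\beta}$ for all $\beta<\alpha$, when the cost is quadratic and the source has a positive $\alpha$-Hölder density on a compact convex set. We characterize bounds of this form. For any source, any measurable cost and $0<\beta<1$, the bound holds locally uniformly in the target weights if and only if the map from potentials to masses of Laguerre cells is a diffeomorphism of class $\mathcal C^{1,\beta}_{\rm loc}$. A companion criterion covers $\beta=1$.

We then verify the criterion for the costs $\|x-y\|^p$, $1<p<\infty$, and for $\alpha$-Hölder densities whose interior positivity set is connected, on compact domains with piecewise semiconvex boundary. For almost every position of the atoms and all positive weights, the bound holds with $\beta=\min(\alpha,1/3)$ in dimension two, $\beta=\min(\alpha,5/6)$ in dimension three, and $\beta=\alpha$ in higher dimension. The thresholds $1/3$ and $5/6$ are optimal for every $p\ne2$.

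## 1 INTRODUCTION

Entropic regularization is a standard way of making optimal transport tractable (Cuturi, 2013). Given probability measures $\rho,\mu$, a cost $c$ and $\varepsilon\ge0$, one solves

$$\min_{\pi\in\Pi(\rho,\mu)}\int c\,\mathrm d\pi+\varepsilon\,\mathrm{KL}(\pi|\rho\otimes\mu).\tag{P$_\varepsilon$}$$

The error caused by taking $\varepsilon>0$ depends on the marginals. It is exponentially small when both are finitely supported (Cominetti and San Martín, 1994; Weed, 2018), and much larger when both have densities (Conforti and Tamanini, 2021). This paper concerns the semi-discrete case, where only $\mu$ is assumed finitely supported. The dual solution is then a vector $\psi^\varepsilon\in\mathbb R^N$.

For the quadratic cost and regular sources, Altschuler, Niles-Weed and Stromme (2021) showed that $\psi^\varepsilon-\psi^0=o(\varepsilon)$. Delalande (2021, Theorem 2.1) made this quantitative. If $\rho$ has an $\alpha$-Hölder density bounded away from zero on a compact convex set, then

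$$\|\dot\psi^\varepsilon\|\lesssim\min(\varepsilon^{\beta},1)\tag{1}$$

for all $\beta<\alpha$, where the dot denotes $\partial/\partial\varepsilon$. Nenna, Omarov and Pass (2025) treated twisted $\mathcal C^2$ costs on convex domains. Under a genericity condition on the atoms they obtained the rate $o(\varepsilon)$, with no exponent. For the unregularized problem, Kitagawa, Mérigot and Thibert (2019) proved that the dual functional is $\mathcal C^{2,\alpha}$ under Loeper's form of the Ma–Trudinger–Wang condition, which forces the cells to meet transversally.

We improve Delalande's theorem in two steps. First, we replace all its hypotheses by one condition that is necessary and sufficient for (1) to hold locally uniformly in the weights. Second, we verify this condition, for almost all positions of the atoms and all positive weights, for costs and domains where transversality fails. For power costs in dimension $d\ge4$, (1) holds with $\beta=\alpha$. In dimensions two and three, cubic tangencies between cells persist under perturbation of the atoms. They slow the convergence of $\psi^\varepsilon$ to exactly $\varepsilon^{4/3}$ and $\varepsilon^{11/6}$ at suitable weights, even for a uniform source.

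Section 2 states the results. Sections 3 and 4 prove the two halves of the criterion. Section 5 estimates the contacts between cells, and Section 6 proves the lower bound.

## 2 CONVERGENCE BOUNDS FOR GENERAL SOURCES AND COSTS

### 2.1 The Semi-discrete Entropic Problem

Let $(\mathcal X,\rho)$ be a probability space and let $c_i=c(\cdot,y_i)$, $1\le i\le N$, be real measurable functions, with $N\ge2$. We identify the target with its weight vector $\mu$ in the open simplex $\mathcal P_+$. Put $E=(\mathbb 1_N)^\perp$ and $f_i(x,\psi)=-c_i(x)-\psi_i$. Kantorovich's functionals are

$$\mathcal K^\varepsilon(\psi)=\int\Big(\varepsilon\log\sum_ie^{f_i/\varepsilon}+\min_ic_i\Big)\mathrm d\rho,\qquad \mathcal K^0(\psi)=\int\big(\max_if_i+\min_ic_i\big)\mathrm d\rho .$$

The term $\min_ic_i$ only serves to make the integrands bounded. The dual problem is

$$\min_{\psi\in E}\ \mathcal K^\varepsilon(\psi)+\langle\psi|\mu\rangle.\tag{D$_\varepsilon$}$$

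Its objective is convex, with recession function $\langle\psi|\mu\rangle-\min_i\psi_i$, which is positive on $E\setminus\{0\}$. So a solution exists. For $\varepsilon>0$ it is unique, and we call it $\psi^\varepsilon=\psi^\varepsilon(\mu)$. It is characterized by $m^\varepsilon(\psi^\varepsilon)=\mu$, where

$$m^\varepsilon_i(\psi)=\int\pi_i^\varepsilon\,\mathrm d\rho=-\partial_i\mathcal K^\varepsilon(\psi),\qquad \pi^\varepsilon_i(x,\psi)=\frac{e^{f_i/\varepsilon}}{\sum_je^{f_j/\varepsilon}}.$$

The *mass map* is the pointwise limit $m=\lim_{\varepsilon\to0}m^\varepsilon$. Thus $m_i(\psi)$ is the mass of the Laguerre cell $\mathrm{Lag}_i(\psi)=\{x\in\mathcal X: f_i=\max_jf_j\}$, with ties shared equally, and $-m(\psi)\in\partial\mathcal K^0(\psi)$. The maps $m^\varepsilon$ and $m$ are invariant along $\mathbb 1_N$, and we regard them as functions on $E$.

### 2.2 Behavior of the Potentials

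Our first result needs no further assumption.

**Theorem 2.1.** *Let $U\subset\mathcal P_+$ be relatively open and let $\beta\in(0,1]$. The following are equivalent.*

1. *For each compact $K\subset U$ there is $C$ such that $\|\dot\psi^\varepsilon(\mu)\|\le C\min(\varepsilon^\beta,1)$ for all $\mu\in K$ and $\varepsilon>0$.*
2. *There is a map $\psi^0:U\to E$ such that $\|\psi^\varepsilon-\psi^0\|=O(\varepsilon^{1+\beta})$ as $\varepsilon\to0$, uniformly on compact subsets of $U$.*
3. *The mass map is a $\mathcal C^1$ diffeomorphism from an open set $\Omega\subset E$ onto $U$. Moreover, $Dm$ is locally $\beta$-Hölder on $\Omega$ if $\beta<1$, and the distributional Laplacian $\Delta m$ belongs to $L^\infty_{\rm loc}(\Omega)$ if $\beta=1$.*

*In that case $\psi^0(\mu)$ is the unique solution of $(\mathrm D_0)$.*

**Remark 2.1** (Necessity of the usual hypotheses). Take $N=2$ and $U=\mathcal P_+$. Then $m_1(\psi)$ is the distribution function of $c_1-c_2$ at $\psi_2-\psi_1$. Statement 3 says that the law of $c_1-c_2$ is carried by an open interval, on which it has a positive, locally $\beta$-Hölder density. For the quadratic cost on the line, this law is an affine image of $\rho$. In that case the rate alone forces absolute continuity, connected support, and interior positivity and Hölder continuity.

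We now turn to explicit conditions.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact. Its boundary is covered by finitely many sets, each of which is, in some orthonormal coordinates, the graph of a semiconvex function on $\mathbb R^{d-1}$. The source has a density, also written $\rho$, that is $\alpha$-Hölder on $\mathcal X$ for some $\alpha\in(0,1]$. The set $O=\{x\in\operatorname{int}\mathcal X:\rho(x)>0\}$ is connected.

The boundary condition covers convex bodies, non-convex polytopes and $\mathcal C^2$ domains. The density may vanish.

**Assumption 2.** The atoms $y_i$ are distinct points of an open set $\mathcal V\subset\mathbb R^d$, and the cost is of one of two types.

- *Power cost:* $c(x,y)=\|x-y\|^p/p$ with $1<p<\infty$, and $\mathcal V=\mathbb R^d$.
- *Smooth cost:* $c$ is $\mathcal C^\infty$ on $\mathcal X'\times\mathcal V$ for an open $\mathcal X'\supset\mathcal X$, and $y\mapsto\nabla_xc(x,y)$ is a diffeomorphism onto its image for each $x\in\mathcal X'$.

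In both cases $(x,y)\mapsto(x,\nabla_xc)$ is a smooth diffeomorphism onto an open set, once the diagonal is removed for power costs. Define $A$ on that set by $A(x,\nabla_xc(x,y))=\nabla_x^2c(x,y)$.

We call a triple of distinct points $(y_1,y_2,y_3)$ *flat* if there is $x\in\mathcal X$ with two properties. First, the gradients lie on a line: $\nabla c_i(x)=P+\tau_in$ for $i=1,2,3$. Second, for some nonzero $e\perp n$, the graph of

$$\phi(\tau)=\langle e|A(x,P+\tau n)e\rangle\tag{2}$$

has the same tangent line at $\tau_1,\tau_2,\tau_3$. Up to sign, $\phi''$ is the Ma–Trudinger–Wang curvature, on which we impose no sign condition. Finally, set

$$\kappa_2=\tfrac13,\qquad\kappa_3=\tfrac56,\qquad\kappa_d=1\quad(d\ge4).$$

**Theorem 2.2.** *Under Assumptions 1 and 2, the bound*

$$\|\dot\psi^\varepsilon(\mu)\|\lesssim\min(\varepsilon^\beta,1)\qquad(\varepsilon>0)$$

*holds for every $\mu\in\mathcal P_+$, locally uniformly in $\mu$, in each of the following cases.*

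- *(a) The cost is quadratic, $\mathcal X$ is convex, the atoms are arbitrary, and $\beta=\alpha$.*
- *(b) $d\ge2$, the cost is a power cost or a smooth cost whose flat triples form a null set, $(y_1,\dots,y_N)$ lies outside a Lebesgue null set, and $\beta=\min(\alpha,\kappa_d)$.*
- *(c) $d\ge3$, the cost is any smooth cost, $(y_1,\dots,y_N)$ lies outside a Lebesgue null set, and $\beta=\min(\alpha,\frac{d-2}2)$. If $d=4$ and $\alpha=1$, take instead any $\beta<1$.*

*The exceptional sets depend only on $c$, $\mathcal X$ and $N$.*

Case (a) contains Delalande's theorem and adds the endpoint. It follows quickly from Theorem 2.1 and the work of Kitagawa et al. (2019). The new geometric content lies in (b) and (c), and the thresholds in (b) cannot be raised in low dimension.

**Theorem 2.3.** *Let $d\in\{2,3\}$, let $c$ be a power cost with $p\ne2$, and let $\rho$ be any source satisfying Assumption 1 with $\alpha>\kappa_d$. There is a set of triples $(y_1,y_2,y_3)$ of positive Lebesgue measure, each of which admits weights $\mu\in\mathcal P_+$ such that*

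$$\|\psi^\varepsilon-\psi^0\|\asymp\varepsilon^{1+\kappa_d}\qquad\text{as }\varepsilon\to0 .$$

**Remark 2.2** (Constants). As in Delalande's theorem, the constants depend on the source, the atoms and a lower bound on the weights, and here also on the cost. We do not make them explicit. We do not claim that case (c) is optimal for $d=3$.

### 2.3 Expansion of the Transport Cost

Let $C_\varepsilon=\int c\,\mathrm d\pi$ for a solution $\pi$ of $(\mathrm P_\varepsilon)$. Write $F_{ij}=\mathrm{Lag}_i\cap\mathrm{Lag}_j$ and

$$w_{ij}(\psi)=\int_{F_{ij}(\psi)}\frac{\rho}{\|\nabla c_i-\nabla c_j\|}\,\mathrm d\mathcal H^{d-1}.$$

The following extends the expansions of Altschuler et al. (2021) and Delalande (2021). It is proved in the Appendix.

**Corollary 2.4.** *In each case of Theorem 2.2, for $0\le\varepsilon'\le\varepsilon\le1$,*

$$\|\psi^\varepsilon-\psi^{\varepsilon'}\|\lesssim\varepsilon^\beta(\varepsilon-\varepsilon'),\qquad \Big|C_\varepsilon-C_0-\frac{\pi^2\varepsilon^2}{6}\sum_{i<j}w_{ij}(\psi^0)\Big|\lesssim\varepsilon^{2+\beta}.$$

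**Notation.** Norms are Euclidean, and $|S|$ is the Lebesgue measure of a set $S$. Constants in $\lesssim$ and $\asymp$ are independent of the small parameters $\varepsilon$ and $h$. For a kernel $k$ on $E$, we write $k_\varepsilon=\varepsilon^{1-N}k(\cdot/\varepsilon)$.

## 3 THE GOVERNING ODE AND A CONVOLUTION FORMULA

Set $w_{ij}^\varepsilon=\varepsilon^{-1}\int\pi_i^\varepsilon\pi_j^\varepsilon\,\mathrm d\rho>0$. The Hessian $H^\varepsilon=-Dm^\varepsilon$ of $\mathcal K^\varepsilon$ is the graph Laplacian

$$\langle v|H^\varepsilon v\rangle=\sum_{i<j}w^\varepsilon_{ij}(v_i-v_j)^2 .$$

It is positive definite on $E$. As in Delalande (2021), the implicit function theorem shows that $\psi^\varepsilon(\mu)$ is $\mathcal C^1$ in $(\varepsilon,\mu)$, with

$$H^\varepsilon(\psi^\varepsilon)\dot\psi^\varepsilon=(\partial_\varepsilon m^\varepsilon)(\psi^\varepsilon).\tag{3}$$

We combine (3) with the logit formula of discrete choice theory (McFadden, 1974), whose link with regularized semi-discrete transport is developed by Taşkesen et al. (2021). If $\tilde G_i$ are independent standard Gumbel variables, then $i$ maximizes $f_i+\varepsilon\tilde G_i$ with probability $\pi_i^\varepsilon$. The expected maximum is $\varepsilon\log\sum_ie^{f_i/\varepsilon}+\varepsilon\mathbb E\tilde G_1$. Let $G$ be the orthogonal projection of $\tilde G$ on $E$, and let $k$ be its density. Then

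$$\mathcal K^\varepsilon(\psi)=\mathbb E\,\mathcal K^0(\psi-\varepsilon G),\qquad m^\varepsilon=k_\varepsilon*m.\tag{4}$$

The vector $G$ is centered, with covariance $\frac{\pi^2}6\mathrm{Id}_E$. The function $k$ is positive and Schwartz, being a marginal of a positive Schwartz function.

*Proof of Theorem 2.1, $3\Rightarrow1\Rightarrow2$.* The second implication follows by integration. Assume statement 3.

*Localization.* Take a closed ball $B=\bar B(\psi_*,2r)\subset\Omega$ and a smooth $\chi$, compactly supported in $\Omega$ and equal to $1$ near $B$. Put $\tilde m=\chi m$. Since $m$ is bounded and $k$ is Schwartz, $m^\varepsilon-k_\varepsilon*\tilde m$ and its first derivatives in $(\psi,\varepsilon)$ are $O(\varepsilon^2)$ on $B$. Hence $m^\varepsilon\to m$ in $\mathcal C^1(B)$. The limit $-Dm$ is positive semidefinite and invertible. So $H^\varepsilon\ge\lambda>0$ on $B$ for small $\varepsilon$.

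Let $\psi\in B(\psi_*,r)$ and $\mu=m(\psi)$. The objective of $(\mathrm D_\varepsilon)$ has gradient $m(\psi)-m^\varepsilon(\psi)$ at $\psi$. Its norm is below $\lambda r/2$ for small $\varepsilon$, uniformly in $\psi$. By strong convexity, $\psi^\varepsilon(\mu)\in B(\psi,r)\subset B$. In view of (3), it suffices for small $\varepsilon$ to show that $\|\partial_\varepsilon k_\varepsilon*\tilde m\|_\infty\lesssim\varepsilon^\beta$.

*The case $\beta<1$.* Since $\mathbb EG=0$,

$$\partial_\varepsilon k_\varepsilon*\tilde m(\psi)=-\mathbb E\big[(D\tilde m(\psi-\varepsilon G)-D\tilde m(\psi))G\big]=O(\varepsilon^\beta).$$

*The case $\beta=1$.* Let $M(\xi)=\langle\xi|\nabla\hat k(\xi)\rangle/\|\xi\|^2$. By the values of the first two moments of $G$, the function $M+\frac{\pi^2}6e^{-\|\xi\|^2}$ equals $\|\xi\|^{-2}$ times a Schwartz function that is $O(\|\xi\|^3)$ at zero. Its smooth dyadic piece at $\|\xi\|\asymp2^j$, rescaled to the unit annulus, is therefore $O(2^{-|j|})$ in every $\mathcal C^l$ norm. Summing over $j\in\mathbb Z$ gives $M=\hat\theta$ with $\theta\in L^1$. Since $\Delta\tilde m\in L^\infty$,

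$$\partial_\varepsilon k_\varepsilon*\tilde m=-\varepsilon\,\theta_\varepsilon*\Delta\tilde m=O(\varepsilon).$$

Finitely many sets $m(B(\psi_*,r))$ cover $K$. This proves statement 1 for $\varepsilon$ below some $\varepsilon_0>0$.

*The range $\varepsilon\ge\varepsilon_0$.* Let $\underline\mu>0$ bound the weights in $K$ from below. Choose $L$ so that $Z=\{\max_ic_i-\min_ic_i\le L\}$ has mass at least $1-\underline\mu/2$. At $\psi^\varepsilon$ we have $\int_Z\pi_i^\varepsilon\,\mathrm d\rho\ge\underline\mu/2$, and $\pi_i^\varepsilon$ varies on $Z$ by a factor at most $e^{2L/\varepsilon_0}$. So $\pi^\varepsilon_i\gtrsim1$ on $Z$, and $H^\varepsilon(\psi^\varepsilon)\gtrsim1/\varepsilon$. On the other hand,

$$|\partial_\varepsilon\pi_i^\varepsilon|=\varepsilon^{-1}\pi_i^\varepsilon\Big|\log\pi_i^\varepsilon-\sum_j\pi_j^\varepsilon\log\pi_j^\varepsilon\Big|\le\frac{1+\log N}\varepsilon .$$

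By (3), $\|\dot\psi^\varepsilon\|\lesssim1$. ∎

## 4 REGULARITY AND STRONG CONVEXITY OF $\mathcal K^0$ FROM THE RATE

We now prove $2\Rightarrow3$. At the outset $H^\varepsilon$ has no uniform upper or lower bound. We obtain both by comparing the weight of each cut of the graph at scales $\varepsilon$ and $\varepsilon/2$. This is in the spirit of Carleson's (1967) study of measures that give nearly equal mass to adjacent intervals. The last step is a classical inverse theorem argument from approximation theory (Shapiro, 1969).

**Step 1: $m$ is a homeomorphism.** The map $\psi^0$ is continuous, as a locally uniform limit. Since $\psi^\varepsilon-\psi^0=o(\varepsilon)$, the vector $\pi^\varepsilon(x,\psi^\varepsilon)$ converges for every $x$ to the uniform distribution on $\arg\max_if_i(x,\psi^0)$. Dominated convergence gives $m(\psi^0(\mu))=\mu$, so $\psi^0$ is injective. By invariance of domain, $\Omega=\psi^0(U)$ is open and $m:\Omega\to U$ is a homeomorphism.

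**Step 2: comparison of cuts.** Fix a nonempty proper subset $S\subset\{1,\dots,N\}$ and put

$$m_S^\varepsilon=\sum_{i\in S}m_i^\varepsilon,\qquad m_S=\sum_{i\in S}m_i,\qquad a^\varepsilon=\sum_{i\in S,\,j\notin S}w_{ij}^\varepsilon .$$

We have $\partial_vm_S^\varepsilon=-\sum_{i\in S,j\notin S}w_{ij}^\varepsilon(v_i-v_j)$. In particular $a^\varepsilon=-\partial_{\mathbb 1_S}m_S^\varepsilon$. The inequality $\|\nabla_\psi\log\pi_i^\varepsilon\|\le2/\varepsilon$ yields

$$\|\nabla m_S^\varepsilon\|\le2a^\varepsilon,\qquad\|\nabla^2m_S^\varepsilon\|\le\frac{8a^\varepsilon}\varepsilon,\qquad a^\varepsilon(\psi')\le e^{4\|\psi-\psi'\|/\varepsilon}a^\varepsilon(\psi).\tag{5}$$

Fix closed balls $B\subset\operatorname{int}B'$ with $B'\subset\Omega$. For $\psi\in B'$, the point $\psi'=\psi^\varepsilon(m(\psi))$ satisfies $m_S^\varepsilon(\psi')=m_S(\psi)$ and $\|\psi'-\psi\|\lesssim\varepsilon^{1+\beta}$. By (5),

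$$|m_S^\varepsilon-m_S|\lesssim\varepsilon^{1+\beta}a^\varepsilon\quad\text{on }B'.\tag{6}$$

Let $\psi\in B$, $\delta=m_S^\varepsilon-m_S^{\varepsilon/2}$ and $\bar a=a^\varepsilon(\psi)+a^{\varepsilon/2}(\psi)$. For small $\varepsilon$, (5) and (6) give $|\delta|\lesssim\varepsilon^{1+\beta}\bar a$ and $\|\nabla^2\delta\|\lesssim\bar a/\varepsilon$ on $B(\psi,\varepsilon)$. Taylor's formula with step $\varepsilon^{1+\beta/2}$ then gives

$$\|\nabla m_S^\varepsilon-\nabla m_S^{\varepsilon/2}\|\lesssim\varepsilon^{\beta/2}(a^\varepsilon+a^{\varepsilon/2})\quad\text{on }B.\tag{7}$$

In the direction $\mathbb 1_S$, this shows that $|\log(a^\varepsilon/a^{\varepsilon/2})|\lesssim\varepsilon^{\beta/2}$ for $\varepsilon$ at most some $\varepsilon_0$. These errors are summable along dyadic sequences. Since $a^\varepsilon(\psi)$ is positive and continuous on $[\varepsilon_0/2,\varepsilon_0]\times B$, we obtain

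$$a^\varepsilon\asymp1\quad\text{on }B,\qquad0<\varepsilon\le\varepsilon_0.\tag{8}$$

By (7) and (8) for singletons, $m^{2^{-n}}\to m$ in $\mathcal C^1(B)$. So $-Dm$ is the Laplacian of a graph with nonnegative weights. By (8), every cut has positive weight. The graph is thus connected, $Dm$ is invertible on $E$, and $m:\Omega\to U$ is a $\mathcal C^1$ diffeomorphism. The convex function $\mathcal K^0$ has a positive definite Hessian on $\Omega$, which proves the last assertion of the theorem.

**Step 3: the exact exponent.** By (6) and (8),

$$m^\varepsilon-m=O(\varepsilon^{1+\beta})\quad\text{locally uniformly in }\Omega.\tag{9}$$

By (4) and Taylor expansion of test functions, $\varepsilon^{-2}(m^\varepsilon-m)\to\frac{\pi^2}{12}\Delta m$ as distributions. This settles $\beta=1$.

Let $\beta<1$. Choose a Schwartz function $\Phi$ whose Fourier transform is compactly supported and equal to $1$ near zero, and let $\varphi=\Phi-\Phi_2$. Since $|\hat k|<1$ away from zero, $\hat\vartheta=\hat\varphi/(1-\hat k)$ defines a Schwartz function, and

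$$\varphi_\varepsilon*m=\vartheta_\varepsilon*(m-m^\varepsilon).$$

The function $m-m^\varepsilon$ is bounded and satisfies (9). Hence $\|D^l(\varphi_\varepsilon*m)\|\lesssim\varepsilon^{1+\beta-l}$ on $B$ for $l=0,1,2$. On $\Omega$ we have $m=\Phi*m+\sum_{n\ge1}\varphi_{2^{-n}}*m$. So for $\psi,\psi'\in B$ at distance $h\le1$,

$$\|Dm(\psi)-Dm(\psi')\|\lesssim h+\sum_{n\ge1}\min\big(2^{-n\beta},\,h2^{n(1-\beta)}\big)\lesssim h^\beta .$$

This completes the proof of Theorem 2.1. ∎

## 5 BOUNDING THE CONTACTS BETWEEN CELLS

Assumption 2 is in force from now on. Each difference $g=c_j-c_i$, $j\ne i$, is $\mathcal C^1$ with nonvanishing gradient, so ties are Lebesgue null. Locally, after permuting coordinates,

$$x\mapsto(z,t)=(x_1,\dots,x_{d-1},g(x))\tag{10}$$

is a bi-Lipschitz $\mathcal C^1$ chart onto a box. We write $x(z,t)$ for its inverse. On the level sets of $g$, the measure $\mathcal H^{d-1}$ is comparable to $\mathrm dz$.

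### 5.1 From Facets to the Mass Map

Define the *rim* of a facet by

$$R_{ij}(\psi,h)=\big\{x\in F_{ij}(\psi)\cap\operatorname{spt}\rho:\ \operatorname{dist}(x,\partial\mathcal X)\le h\ \text{ or }\ f_l\ge f_i-h\text{ for some }l\ne i,j\big\}.$$

The next proposition adapts the facet comparison of Kitagawa et al. (2019) and de Gournay, Kahn and Lebrat (2018) to rims of fractional size.

**Proposition 5.1.** *Let $\rho\ge0$ be $\alpha$-Hölder on a compact set $\mathcal X$, not necessarily of unit mass.*

1. *The map $m$ is Lipschitz on $E$.*
2. *Let $d\ge2$ and $0<\beta\le\alpha$. Suppose that $\mathcal H^{d-1}(R_{ij}(\psi,h))\lesssim h^\beta$ for all $i\ne j$, all small $h$ and all $\psi$ near $\psi_*$. Then $m$ is $\mathcal C^{1,\beta}$ near $\psi_*$, and $\partial_jm_i=w_{ij}$ for $j\ne i$.*
3. *Under Assumption 1, the graph with weights $w_{ij}(\psi)$ is connected whenever $m(\psi)\in\mathcal P_+$.*

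*Proof.* The function $m_i$ depends only on the differences $\psi_j-\psi_i$. The coarea formula gives

$$m_i(\psi+se_j)-m_i(\psi)=\int_0^sw_{ij}(\psi+s'e_j)\,\mathrm ds'\qquad(j\ne i).$$

Using a smooth partition of unity, $w_{ij}(\psi)$ is a finite sum of integrals

$$\int\Big(\frac{\chi\rho}{|\partial_dg|}\mathbb 1_{F_{ij}(\psi)}\Big)\big(x(z,\psi_i-\psi_j)\big)\,\mathrm dz .$$

These are uniformly bounded, which proves 1.

For 2, let $\|\psi-\psi'\|=h$, and let $x,x'$ be the corresponding points above $z$. Then $\|x-x'\|\lesssim h$. Suppose $x\in F_{ij}(\psi)\cap\operatorname{spt}\rho$ and $x'\notin F_{ij}(\psi')$. Then either $x'\notin\mathcal X$, or $f_l(x',\psi')>f_i(x',\psi')$ for some $l\ne i,j$. In both cases $x\in R_{ij}(\psi,Ch)$. This situation and its symmetric counterpart contribute $O(h^\beta)$ to $w_{ij}(\psi)-w_{ij}(\psi')$.

When both points lie on their facets, the integrands differ by $O(h^\alpha+\|\nabla g(x)-\nabla g(x')\|)$. The last norm is $O(h)$, except for powers $p<2$. In that case it is $O(h\sum_l\|z-y_l'\|^{p-2})$, where $y_l'$ denotes the first $d-1$ coordinates of $y_l$. This is integrable in $z$ because $p-2>-1$. Hence $w_{ij}$ is $\beta$-Hölder.

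For 3, fix a nonempty proper set of indices $S$, and let $\Lambda=\max_{i\in S}f_i-\max_{j\notin S}f_j$. Since $\rho(O)=1$, the function $\Lambda$ takes both signs on $O$. Its zero set has empty interior and $O$ is connected, so some ball in $O$ meets both $\{\Lambda>0\}$ and $\{\Lambda<0\}$. In this ball, an open family of parallel segments crosses $\{\Lambda=0\}$. Thus $O\cap\{\Lambda=0\}$ has positive $\mathcal H^{d-1}$ measure. It lies in $\bigcup_{i\in S,j\notin S}F_{ij}$, so the cut has positive weight. ∎

For the rest of the section let $d\ge2$, except in the proof of case (a). For $0<h\le1/2$, set

$$\omega_\sigma(h)=h^\sigma\ \ (\sigma<1),\qquad\omega_1(h)=h\log(1/h),\qquad\omega_\sigma(h)=h\ \ (\sigma>1).$$

### 5.2 Contacts between Three Cells

We use three standard tools.

- *Parametric transversality.* If $0$ is a regular value of a smooth map $F(x,y)$, it is a regular value of $F(\cdot,y)$ for almost every $y$.
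- *The Morse lemma with parameters* (Hörmander, 1985, Appendix C.6). Near a point that is critical and nondegenerate in a group of variables, a parameter-dependent change of these variables turns a smooth function into $\sum\pm\zeta_l^2$ plus a function of the parameters.
- *Van der Corput's lemma* (Stein, 1993, Chapter VIII). If $|q^{(l)}|\ge a>0$ on an interval supporting a smooth $\chi$, with $l\ge2$, then $|\int e^{\mathrm i\xi q}\chi|\le C(l,a,\chi)|\xi|^{-1/l}$.

**Lemma 5.2.** *For almost every $y=(y_1,y_2,y_3)$, the estimate*

$$\sup_{t,a\in\mathbb R}\mathcal H^{d-1}\big\{x\in\mathcal X:\ c_2-c_1=t,\ |c_3-c_1-a|\le h\big\}\lesssim\omega_\sigma(h)\tag{11}$$

*holds with $\sigma=\frac{d-2}2$. For almost every non-flat $y$, it holds with $\sigma=\frac{d-2}2+\frac13$.*

*Proof.* In the chart (10) for $g=c_2-c_1$, write $u(z,t,y)=c_3-c_1$. Then $\nabla_zu=0$ exactly when the three points $\nabla c_i(x)$ lie on a line. For power costs we discard collinear triples of atoms. Then $\nabla_zu\ne0$ when $x$ is an atom, so all critical points lie where $c$ is smooth. Countably many charts, taken jointly in $(x,y)$, cover that region.

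*First transversality.* Let $J=\partial x/\partial z$. It has rank $d-1$ and does not depend on $y_3$. So $\nabla_zu=J^\top(\nabla c_3-\nabla c_1)$ is a submersion in $y_3$. For almost every $y$, zero is therefore a regular value of $(z,t)\mapsto\nabla_zu$. Deleting the $t$ column of its Jacobian gives

$$\operatorname{rank}\nabla_z^2u\ge d-2\quad\text{wherever }\nabla_zu=0.\tag{12}$$

*Second transversality.* Put

$$\Xi=(\nabla_zu,\ \det\nabla_z^2u)\in\mathbb R^d .$$

We claim that $D_{(z,t,y)}\Xi$ is onto at every zero for which $x\in\mathcal X$, $y$ is not flat and $\nabla_z^2u$ has rank $d-2$.

Write $\nabla c_i(x)=P+\tau_in$. Keep $x,P,n$ fixed and move the atoms so that the $\tau_i$ vary freely. Along these variations $\nabla_zu$ stays zero, and $J$ stays constant with image $n^\perp$. Define $\lambda_i$ by $\lambda_3=1$ and $\sum\lambda_i=\sum\lambda_i\tau_i=0$. All $\lambda_i$ are nonzero because the $\tau_i$ are distinct. We have $u=\sum\lambda_ic_i-\lambda_2t$, and $\sum\lambda_ic_i$ has zero gradient at $x$. Hence

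$$\nabla_z^2u=J^\top\Big(\sum_i\lambda_iA(x,P+\tau_in)\Big)J .$$

Let $v$ span the kernel at the initial point, and define $\phi$ by (2) with $e=Jv$. The adjugate of $\nabla_z^2u$ is a nonzero multiple of $vv^\top$. So the first variation of the determinant is a nonzero multiple of that of $\sum\lambda_i\phi(\tau_i)$.

This sum vanishes initially, so an affine function $\ell$ agrees with $\phi$ at the three initial $\tau_i$. The sum is identically equal to $\sum\lambda_i(\phi-\ell)(\tau_i)$, and its derivative in $\tau_i$ at the initial point is $\lambda_i(\phi-\ell)'(\tau_i)$. One of these is nonzero because $y$ is not flat. Together with the first step, this proves the claim.

Apply parametric transversality on the open set where $D\Xi$ is onto. For almost every non-flat $y$, we find that $D_{(z,t)}\Xi$ is invertible at all zeros of $\Xi$ in $\mathcal X$.

*Local estimate.* Fix $y$ outside the exceptional sets. By compactness it suffices to prove (11) near each point of $\mathcal X$. Where $\nabla_zu\ne0$, the bound is $O(h)$. Near a critical point, (12) and the Morse lemma give coordinates $(\zeta,s)$ in place of $z$, depending smoothly on $t$, in which

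$$u=\sum_{l=1}^{d-2}\pm\zeta_l^2+q(s,t).\tag{13}$$

This change multiplies $\nabla_zu$ by an invertible matrix. It multiplies $\det\nabla_z^2u$ by a nonzero factor and adds a combination of the components of $\nabla_zu$. So it preserves the invertibility of $D_{(z,t)}\Xi$ at zeros.

In the new coordinates, $\Xi=(\pm2\zeta,\partial_sq,\pm2^{d-2}\partial_s^2q)$. For almost every non-flat $y$, it follows that $\partial_s^2q\ne0$ or $\partial_s^3q\ne0$ at the critical point. Otherwise $\Xi$ and $\partial_s\Xi$ would both vanish there.

Let $\nu_t$ be the image under $u(\cdot,t)$ of the measure with density $\chi_0(s)\prod_l\chi_l(\zeta_l)$, for nonnegative cutoffs equal to $1$ near the point. Its Fourier transform factorizes. Each $\zeta_l$ contributes $O(|\xi|^{-1/2})$. The variable $s$ contributes $O(1)$ in general and $O((1+|\xi|)^{-1/3})$ in the non-flat case. Thus $|\hat\nu_t(\xi)|\lesssim(1+|\xi|)^{-\sigma}$, uniformly for $t$ near the given level. Majorizing the indicator of an interval by a Fejér kernel gives

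$$\nu_t([a-h,a+h])\lesssim h\int_{|\xi|\le1/h}|\hat\nu_t(\xi)|\,\mathrm d\xi\lesssim\omega_\sigma(h).\qquad∎$$

**Lemma 5.3.** *For a power cost, every flat triple is collinear.*

*Proof.* For $p=2$ the gradients $x-y_i$ lie on a line only if the atoms do. Let $p\ne2$, and suppose that a non-collinear triple is flat. Normalize $\|n\|=\|e\|=1$ and $P\perp n$. Then $P\ne0$, since otherwise every $x-y_i$ is parallel to $n$. Put $\gamma=\frac{p-2}{p-1}\in(-\infty,1)\setminus\{0\}$ and $r=(\|P\|^2+\tau^2)^{1/2}$. Direct differentiation gives

$$\phi(\tau)=r^\gamma+(p-2)\langle P|e\rangle^2r^{\gamma-2}.$$

The functions $r^{4-\gamma}\phi'$ and $r^{6-\gamma}\phi''$ are polynomials in $\tau$ of degrees $3$ and $4$, with leading coefficients $\gamma$ and $\gamma(\gamma-1)$.

Let $\ell$ be the common tangent. By Rolle's theorem, $\phi-\ell$ has at most six real zeros counted with multiplicity. So the $\tau_i$ are exactly double zeros and there are no others. Hence $\phi-\ell$ does not change sign. Since $\phi(\tau)=o(|\tau|)$ at infinity, $\ell$ is constant. Then $\phi'$ has at least five zeros, a contradiction. ∎

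### 5.3 Contacts with the Boundary

**Lemma 5.4.** *Let $\mathcal X$ be as in Assumption 1. For almost every $(y_1,y_2)$,*

$$\sup_{t\in\mathbb R}\mathcal H^{d-1}\big\{x\in\mathcal X:\ c_2-c_1=t,\ \operatorname{dist}(x,\partial\mathcal X)\le h\big\}\lesssim\omega_{(d-1)/2}(h).$$

*Proof.* Let $g=c_2-c_1$. For each graph $\Gamma=\{(z,b(z))\}$ in the cover of $\partial\mathcal X$, put $u(z)=g(z,b(z))$. We may assume that the atoms avoid these graphs.

In each chart (10), thicken the set to be measured by $h$ in the last coordinate. The volume obtained is at least a constant times $h$ times its $\mathcal H^{d-1}$ measure. The thickened set lies in a finite union of regions of the form $\{|x_d-b(z)|\le Ch,\ |u(z)-t|\le Ch\}$, within distance $2h$ of $\Gamma\cap\mathcal X$. It is therefore enough to prove, uniformly in $t$, that

$$|\{z\text{ near }z_0:\ |u(z)-t|\le h\}|\lesssim\omega_{(d-1)/2}(h)\tag{14}$$

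whenever $x_0=(z_0,b(z_0))\in\mathcal X$.

*A gradient bound.* Since $b$ is semiconvex, the graph of its subdifferential has a bi-Lipschitz parametrization $\eta\mapsto(z(\eta),v(\eta))$ by $\mathbb R^{d-1}$ (Minty, 1962). With $x=(z(\eta),b(z(\eta)))$, define $Y(y_1,\eta,\tau)$ by

$$\nabla_xc(x,Y)=\nabla_xc(x,y_1)+\tau\,(v(\eta),-1),$$

on the open set where the diffeomorphism of Assumption 2 can be inverted. The map $(y_1,\eta,\tau)\mapsto(y_1,Y)$ is locally Lipschitz between spaces of dimension $2d$. By Rademacher's theorem and the area formula, for almost every $(y_1,y_2)$ it has an invertible differential at every preimage. Fix such a pair.

Let $\Theta(\eta)=\nabla'g(x)+\partial_dg(x)v(\eta)$, where $\nabla'$ involves the first $d-1$ variables, and let $\tau(\eta)=-\partial_dg(x)$. Then $\nabla g(x)=\tau(\eta)(v(\eta),-1)+(\Theta(\eta),0)$. A zero $\eta_0$ of $\Theta$ thus gives a preimage of $(y_1,y_2)$. Near it,

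$$\|\eta-\eta_0\|\lesssim\|Y(y_1,\eta,\tau(\eta))-y_2\|\lesssim\|\Theta(\eta)\| .$$

Near other points, $\|\Theta\|$ is bounded below. Cover the compact set $\{\eta:z(\eta)=z_0\}$ by finitely many such neighborhoods. Since $\partial b$ is upper semicontinuous and $\nabla u=\Theta$ wherever $b$ is differentiable, we get

$$\|\nabla u(z)\|\gtrsim\|z-z_0\|\quad\text{for a.e. }z\text{ near }z_0.\tag{15}$$

*Slicing.* If $\partial_dg(x_0)=0$, then $\nabla u$ stays close to $\nabla'g(x_0)\ne0$, and the left side of (14) is $O(h)$. Otherwise we may assume $\partial_dg(x_0)>0$, after changing the sign of $g$. Then $u$ is semiconvex near $z_0$.

On the annulus $r\le\|z-z_0\|\le2r$, (15) gives almost everywhere an index $l$ with $|\partial_lu|\ge ar$, for a fixed $a>0$. Cut each chord of $B(z_0,2r)$ parallel to $e_l$ into a bounded number of intervals, of length a small multiple of $r$. By semiconvexity, in each interval the slope stays above $ar/2$ to the right of any point where it is at least $ar$. So the points of the interval with $\partial_lu\ge ar$ and $|u-t|\le h$ have measure $O(h/r)$. Negative slopes are treated in the same way, moving to the left.

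By Fubini's theorem, the annulus contributes $O(hr^{d-3})$. The ball of radius $\sqrt h$ contributes $O(h^{(d-1)/2})$. Summing over dyadic $r\ge\sqrt h$ gives (14). ∎

### 5.4 Proof of Theorem 2.2

Let $\Omega=m^{-1}(\mathcal P_+)$, which is open. We first check that $m\in\mathcal C^{1,\beta}_{\rm loc}(\Omega)$, with $\partial_jm_i=w_{ij}$ for $j\ne i$.

In case (a), this is Theorem 1.3 of Kitagawa et al. (2019). For the quadratic cost and an $\alpha$-Hölder density on a compact convex set, it states that $\mathcal K^0$ is $\mathcal C^{2,\alpha}_{\rm loc}$, with this Hessian, wherever all cells have positive mass.

In cases (b) and (c), choose positions for which all triples satisfy Lemma 5.2 and all pairs satisfy Lemma 5.4. In case (b) we may also assume that no triple is flat, by Lemma 5.3 or by hypothesis. All rims then have measure $O(\omega_\sigma(h))$, uniformly in $\psi$, where $\sigma=\frac{3d-4}6$ in (b) and $\sigma=\frac{d-2}2$ in (c). In both cases $\omega_\sigma(h)\lesssim h^\beta$, so Proposition 5.1(2) applies.

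By Proposition 5.1(3), the Hessian $-Dm$ of $\mathcal K^0$ is positive definite on $E$ at every point of $\Omega$. By convexity, $m$ is injective on $\Omega$. Since $m$ is continuous, $\mathcal K^0$ is $\mathcal C^1$, and solvability of $(\mathrm D_0)$ gives $m(\Omega)=\mathcal P_+$. When $\beta=1$, the regularity $\mathcal C^{1,1}_{\rm loc}$ implies $\Delta m\in L^\infty_{\rm loc}$. Statement 3 of Theorem 2.1 therefore holds with $U=\mathcal P_+$. ∎

## 6 TIGHTNESS OF THE EXPONENTS $1/3$ AND $5/6$

We prove Theorem 2.3, keeping the notation $u,\Xi$ of Lemma 5.2.

**Step 1: a cubic tangency.** Consider atoms of the form

$$\bar y_i=-R_i^{2-p}(e_1+\tau_ie_d),\qquad R_i^{2p-2}=1+\tau_i^2 .$$

Then $\|\bar y_i\|=R_i$ and $\nabla c_i(0)=e_1+\tau_ie_d$. Moreover $\partial_1^2c_i(0)=a(R_i)$ and $\partial_1^3c_i(0)=b(R_i)$, where

$$a(R)=R^{p-2}+(p-2)R^{-p},\qquad b(R)=(p-2)\big(3R^{-2}+(p-4)R^{-2p}\big).$$

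The derivative $a'(R)=(p-2)R^{-p-1}(R^{2p-2}-p)$ changes sign at $R_*=p^{1/(2p-2)}>1$, whereas

$$b'(R_*)=-2(p-1)(p-2)R_*^{-3}\ne0 .$$

So we can choose $1<R'<R_*<R$ with $a(R')=a(R)$ and $b(R')\ne b(R)$. Take $R_1=R_2=R$ and $R_3=R'$, with $-\tau_1=\tau_2>\tau_3>0$.

By symmetry, $\{c_1=c_2\}=\{x_d=0\}$, so $u(z,0)=(c_3-c_1)(z,0)$. With subscripts for derivatives, at the origin we have

$$\nabla_zu=0,\qquad u_{11}=0,\qquad u_{111}=b(R')-b(R)\ne0 .$$

On this hyperplane, $u_t=\frac12+\partial_dc_3/(2\partial_dc_2)$. Since $\partial_1\log\partial_dc_i(0)=(p-2)R_i^{-p}$ for $i=2,3$,

$$u_{1t}=\frac{\tau_3}{2\tau_2}(p-2)\big(R'^{-p}-R^{-p}\big)\ne0 .$$

If $d=3$, then also $u_{12}=0$ and $u_{22}=R'^{p-2}-R^{p-2}\ne0$. Thus $\Xi$ vanishes at the origin. Its Jacobian determinant in $(z,t)$ is $\pm u_{1t}u_{111}$ for $d=2$ and $\pm u_{1t}u_{111}u_{22}^2$ for $d=3$, and is nonzero. In other words, the map $(c_2-c_1,c_3-c_1)$ has a cusp of the type studied by Whitney (1955).

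**Step 2: persistence.** By the implicit function theorem, for $y$ near $\bar y$ the map $\Xi$ has a zero $x_y$, which tends to $0$ as $y\to\bar y$. Apply the Morse lemma with parameters $(t,y)$. On a fixed small ball $Q$ around $0$, and for all $y$ near $\bar y$, we obtain (13) on a coordinate box where $\partial_s^3q\ne0$. We may also assume that

$$\partial_dc_1<\partial_dc_3<\partial_dc_2\quad\text{on }Q.\tag{16}$$

At $x_y$ we have $\zeta=0$ and $\partial_sq=\partial_s^2q=0$. Hence, on the level set of $c_2-c_1$ through $x_y$, this point is the only critical point of $u$ in $Q$. On that level set, $u-u(x_y)$ changes sign in every neighborhood of $x_y$, and

$$|u-u(x_y)|\lesssim\|\zeta\|^2+|s-s_y|^3.\tag{17}$$

Translating and dilating the source and the atoms together only rescales $\psi$ and $\varepsilon$. So we may assume that $\mathcal X\subset Q$ and $0\in O$. Then $x_y\in O$ for $y$ in a neighborhood of $\bar y$. Fix such a $y$ outside the null sets of Section 5.

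Let $\psi^0\in E$ be the vector for which $f_1=f_2=f_3$ at $x_y$, and set $\mu=m(\psi^0)$. By (16), near $x_y$ and for $\psi$ near $\psi^0$,

$$\mathrm{Lag}_3(\psi)=\{\gamma_-(z,\psi)\le x_d\le\gamma_+(z,\psi)\},$$

where the smooth functions $\gamma_-$ and $\gamma_+$ solve $f_3=f_2$ and $f_3=f_1$. At $\psi^0$, the mean value theorem shows that $\gamma_+-\gamma_-$ equals $u(x_y)-u$, taken on the level set above, times a factor bounded between positive constants. So the third cell has interior points near $x_y$. The other two cells have interior points just above and just below $x_y$. Thus $\mu\in\mathcal P_+$ and $\psi^0=\psi^0(\mu)$. Theorem 2.2(b) gives the upper bound in Theorem 2.3.

**Step 3: the middle cell gains mass.** Take a smooth cutoff $0\le\chi\le1$, equal to $1$ near $x_y$, with small support in $O$. Write $m=m'+m''$ for the mass maps of $\chi\rho$ and $(1-\chi)\rho$.

By Step 2, the vectors $\nabla(c_2-c_1)$ and $\nabla(c_3-c_1)$ are independent at every triple tie of $\psi^0$ in the support of $(1-\chi)\rho$. By compactness, for $\psi$ near $\psi^0$, the part of each rim of this density caused by a third cell has measure $O(h)$. Lemma 5.4 bounds the remaining part. By Proposition 5.1, $m''$ is $\mathcal C^{1,\beta}$ near $\psi^0$ for some $\beta\in(\kappa_d,\alpha]$. Since $G$ is centered,

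$$(k_\varepsilon*m''-m'')(\psi^0)=O(\varepsilon^{1+\beta}).\tag{18}$$

For $\psi$ near $\psi^0$ we have $m_3'(\psi)=\int L(z,\psi)_+\,\mathrm dz$, with the signed integral

$$L(z,\psi)=\int_{\gamma_-(z,\psi)}^{\gamma_+(z,\psi)}(\chi\rho)(z,x_d)\,\mathrm dx_d .$$

This function is $\mathcal C^{1,\alpha}$ in $\psi$, uniformly in $z$. Let $L_0=L(\cdot,\psi^0)$ and $L_1=\nabla_\psi L(\cdot,\psi^0)$. Since $G$ has moments of all orders,

$$(k_\varepsilon*m_3'-m_3')(\psi^0)=\int\Big[\mathbb E\big(L_0-\varepsilon\langle L_1|G\rangle\big)_+-(L_0)_+\Big]\mathrm dz+O(\varepsilon^{1+\alpha}).\tag{19}$$

The integrand is nonnegative by Jensen's inequality.

Near the projection of $x_y$, the vector $L_1$ is bounded away from zero. Indeed, increasing $\psi_3$ raises $\gamma_-$ and lowers $\gamma_+$ at nonzero speed, and $\chi\rho>0$ there. Since $G$ has full support, the continuous function $(a,v)\mapsto\mathbb E(a-\langle v|G\rangle)_+-a_+$ is positive for $v\in E\setminus\{0\}$. So the integrand in (19) is $\gtrsim\varepsilon$ at those nearby $z$ where $|L_0|\le\varepsilon$. By (17), they form a set of measure

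$$\gtrsim\varepsilon^{(d-2)/2}\,\varepsilon^{1/3}=\varepsilon^{\kappa_d}.$$

Combining (4), (18) and (19), we get for small $\varepsilon$

$$m_3^\varepsilon(\psi^0)-m_3^\varepsilon(\psi^\varepsilon)=m_3^\varepsilon(\psi^0)-\mu_3\gtrsim\varepsilon^{1+\kappa_d}.$$

The maps $m^\varepsilon=k_\varepsilon*m$ are uniformly Lipschitz by Proposition 5.1(1). Hence $\|\psi^\varepsilon-\psi^0\|\gtrsim\varepsilon^{1+\kappa_d}$. ∎

## APPENDIX: PROOF OF COROLLARY 2.4

The first estimate follows by integrating Theorem 2.2. For the second, let $V(\varepsilon)$ be the value of $(\mathrm D_\varepsilon)$. It is continuous at zero because $0\le\mathcal K^\varepsilon-\mathcal K^0\le\varepsilon\log N$. By the envelope theorem, $V'(\varepsilon)=(\partial_\varepsilon\mathcal K^\varepsilon)(\psi^\varepsilon)$. The identity

$$(1-\varepsilon\partial_\varepsilon)\Big(\varepsilon\log\sum_ie^{f_i/\varepsilon}\Big)=\sum_i\pi_i^\varepsilon f_i$$

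gives $V-\varepsilon V'=\int\min_ic_i\,\mathrm d\rho-C_\varepsilon$. Therefore

$$C_\varepsilon-C_0=\varepsilon V'(\varepsilon)-\int_0^\varepsilon V'(s)\,\mathrm ds.\tag{20}$$

Let $H=-Dm(\psi^0)$, so that $\operatorname{tr}H=2\sum_{i<j}w_{ij}(\psi^0)$. By Section 5.4, $m$ is $\mathcal C^{1,\beta}$ near $\psi^0$. As $m$ is also bounded, $\|m(\psi^0+v)-\mu+Hv\|\lesssim\|v\|^{1+\beta}$ for all $v\in E$. Using (4) and $\|\psi^\varepsilon-\psi^0\|\lesssim\varepsilon^{1+\beta}$, we obtain

$$V'(\varepsilon)=\mathbb E\langle m(\psi^\varepsilon-\varepsilon G)|G\rangle=\frac{\pi^2\varepsilon}6\operatorname{tr}H+O(\varepsilon^{1+\beta}).$$

Substituting in (20) proves the claim. ∎
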